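\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\prox}{\mathrm{prox}}

\begin{document}
\title{Sharp Round Complexity of the Proximal Sampling Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the restricted Gaussian oracle (RGO) of a convex potential on $\R^d$ that is H\"older smooth, with exponent $\alpha$ and constant $L_\alpha$, or hybrid. Liang and Chen implement it by one proximal map followed by rejection sampling, with a stepsize proportional to $1/d$. We determine how far the stepsize can be raised by an algorithm that is given the proximal point and then asks $R$ adaptive rounds of polynomially many queries.

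For $0<\alpha\le1$, fixed $R$ and fixed total variation error, the largest stepsize is of order $L_\alpha^{-2/(1+\alpha)}d^{-\theta}$ with $\theta=\alpha^{R+1}/[(1+\alpha)(1+\alpha+\dots+\alpha^R)]$. Error $1/d$ costs exactly one more round, up to a logarithmic factor in the stepsize. For $0<\alpha<1$, a dimension-free stepsize, fixed error and $d^p$ queries with fixed $p\ge2$, the optimal number of rounds is
\[
\left\lceil \frac{\log\log d-\log\log\log d}{\log(1/\alpha)}+o(1)\right\rceil .
\]
We also give upper and lower bounds for hybrid potentials, with constants independent of the number of components. The upper bounds query only subgradients. The lower bounds hold even if the algorithm may call the exact proximal map at every center and stepsize, and the exact RGO at stepsizes smaller by a constant factor. They rest on a chain of hidden directions that transmits a force to a sample but not to a minimizer.
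\end{abstract}

\section{Introduction}

Given a convex function $f:\R^d\to\R$, a center $y$ and a stepsize $\eta>0$, consider the optimization problem
\begin{equation}\label{eq:prox}
x^*=\prox_{\eta f}(y)=\operatorname*{argmin}_{x\in\R^d}\Big\{f(x)+\frac1{2\eta}\|x-y\|^2\Big\}
\end{equation}
and the sampling problem
\begin{equation}\label{eq:rgo}
\text{sample}\quad \pi_{y,\eta}(x)\propto\exp\Big(-f(x)-\frac1{2\eta}\|x-y\|^2\Big).
\end{equation}
A solver for \eqref{eq:rgo} is called a restricted Gaussian oracle (RGO). It is the main step of the alternating sampling framework (ASF) of \cite{LST21}, whose iteration bounds are proportional to $1/\eta$ \cite{CCSW22}. Large stepsizes are therefore desirable.

Liang and Chen \cite{LC24} treat the two problems together for H\"older smooth and hybrid $f$. They solve \eqref{eq:prox} by cutting planes and reduce \eqref{eq:rgo} to \eqref{eq:prox} by rejection sampling. In the H\"older case the reduction uses $\eta\asymp L_\alpha^{-2/(1+\alpha)}/d$, although their solver for \eqref{eq:prox} stays cheap at a stepsize $d$ times larger. One may hope that a better reduction, perhaps with many proximal maps, removes this factor in a bounded number of sequential steps.

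We show that this is impossible for every $\alpha>0$, and we find the trade-off between the stepsize and the number of sequential steps. We count rounds of parallel queries made after $x^*$ is known, and we measure error in total variation. Set
\begin{equation}\label{eq:theta}
\kappa=\eta L_\alpha^{2/(1+\alpha)},\qquad s_k=1+\alpha+\dots+\alpha^{k-1},\qquad \theta_k=\frac{\alpha^k}{(1+\alpha)s_k}.
\end{equation}
Our contributions are the following.
\begin{itemize}
\item[i)] We prove a lower bound on the error of every $R$-round implementation of \eqref{eq:rgo}. It allows exact proximal maps at all centers and stepsizes, and exact RGO calls at stepsizes up to $c_0\eta$ for a universal $c_0>0$ (Section~\ref{sec:lower}). Section~\ref{sec:upper} gives algorithms that query only subgradients.
\item[ii)] For fixed $\alpha\in(0,1)$ and $\kappa>0$, and a budget of $Q\in[d^2,e^{\sqrt d}]$ queries, we show that the optimal error falls from $1-o(1)$ to $o(1)$ as the number of rounds passes $(\log\log d-\log\log\log Q)/\log(1/\alpha)$ (Theorem~\ref{thm:free}).
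\item[iii)] For fixed $\alpha\in(0,1]$ and $R\ge1$, and polynomially many queries, we show that the largest $\kappa$ is of order $d^{-\theta_{R+1}}$ at fixed error. At error $1/d$ it is $d^{-\theta_R}$ up to a factor $O(\log d)$ (Theorem~\ref{thm:fixed}). Theorem~\ref{thm:hybrid} gives the fixed-error result for hybrid potentials.
\end{itemize}

These results concern rounds, not total work. Our algorithms are approximate and use at least $d$ queries per round. The lower bounds apply to exact and approximate implementations alike.

\section{Proximal Oracles and Rounds of Queries}\label{sec:model}

As in \cite{LC24}, we assume that $f$ is convex and that all its subgradients satisfy
\begin{equation}\label{eq:hybrid}
\|f'(u)-f'(v)\|\le\omega(\|u-v\|),\qquad \omega(r)=\sum_{i=1}^nL_{\alpha_i}r^{\alpha_i},
\end{equation}
where $\alpha_i\in[0,1]$, $L_{\alpha_i}>0$ and $0^0=1$. Such an $f$ is called hybrid, and H\"older smooth if $n=1$. Throughout, $d\ge2$.

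\begin{definition}
An $(R,Q)$-algorithm receives $d,\omega,\eta,y$ and $x^*$. It asks at most $Q\ge1$ queries in at most $R\ge0$ rounds and then outputs a point. The queries of a round may depend on internal randomness and on the answers of earlier rounds. Each query returns $(x,f(x),f'(x))$, where the point $x$ is specified in one of three ways:
\begin{itemize}
\item[a)] a first-order query names $x$;
\item[b)] a proximal query names $z\in\R^d$ and $\lambda>0$, and $x=\prox_{\lambda f}(z)$;
\item[c)] a sampling query names $z\in\R^d$ and $0<\lambda\le c_0\eta$, and $x$ is a fresh sample from $\pi_{z,\lambda}$.
\end{itemize}
Its error is the supremum, over $y$ and convex $f$ satisfying \eqref{eq:hybrid}, of the total variation distance between the output law and $\pi_{y,\eta}$.
\end{definition}

The universal constant $c_0$ is fixed in Section~\ref{sec:lower}. Some restriction in (c) is needed, since one query with $\lambda=\eta$ solves the problem.

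{\bf Implementations of the RGO.}
The exact sampler of \cite[Proposition 5.4]{LC24} takes $\kappa\asymp1/d$. Approximate rejection sampling, used in \cite{GLL22} for Lipschitz $f$, reaches $\kappa=d^{-\alpha/(1+\alpha)}$ up to logarithms \cite{FYC23,CCDR26}. Once the center is known, the trials of \cite{LC24,FYC23,CCDR26} are independent, so any batch of them takes one round. For Lipschitz $f$, Vence-Nogueira \cite{VN26} gives an exact RGO with constant expected cost at a dimension-free stepsize. Theorem~\ref{thm:free} shows that this fails for every $\alpha\in(0,1)$, even with proximal queries. Table~\ref{tab} compares the stepsizes.

\begin{table}[H]\centering
\begin{tabular}{lcccc}\toprule
Source & Rounds & Error & $\kappa$ (up to logarithms) & Matching lower bound\\\midrule
\cite{LC24} & $O(1)$ expected & $0$ & $d^{-1}$ & no\\
\cite{FYC23,CCDR26} & $1$ & $1/d$ & $d^{-\theta_1}$ & no\\
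Theorem~\ref{thm:fixed} & $R$ & $1/d$ & $d^{-\theta_R}$ & yes\\
Theorem~\ref{thm:fixed} & $R$ & fixed & $d^{-\theta_{R+1}}$ & yes\\
Theorem~\ref{thm:free} & $\sim\log_{1/\alpha}\log d$ & fixed & $1$ & yes\\\bottomrule
\end{tabular}
\caption{RGO stepsizes for $0<\alpha<1$, given $x^*$ and polynomially many queries.}\label{tab}
\end{table}

{\bf Parallel sampling and lower bounds.}
For smooth well-conditioned targets, the number of first-order queries is subpolynomial in $d$ \cite{OAI26,Guo26} and superpolylogarithmic \cite{ZS26}. Picard iteration samples such targets in polylogarithmically many rounds \cite{SL19,ACV24}. Lower bounds on rounds appear in \cite{ZWS25} for exponentially small error, and Dogariu \cite{Dog26} proves bounds logarithmic in $d$ for smooth targets. To our knowledge, these works neither treat $0<\alpha<1$ nor allow proximal queries.

Rescaling a bound for the smooth class cannot give Theorem~\ref{thm:free}. At $\kappa\asymp1$, smoothness with constant $L_1$ implies the H\"older condition up to distance $\sqrt{\eta d}$ only if $\eta L_1=O(d^{-(1-\alpha)/2})$. A bounded number of rounds then suffices, by Theorem~\ref{thm:picard}. Our hard instance instead has a different curvature at each length scale.

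{\bf Normalization.}
Let $\gamma=N(0,I_d)$ and $g^*=(y-x^*)/\eta\in\partial f(x^*)$. Define
\[
V(x)=f(x^*+\sqrt\eta\,x)-f(x^*)-\sqrt\eta\langle g^*,x\rangle .
\]
Then \eqref{eq:rgo} is the law of $x^*+\sqrt\eta X$ with $X\sim\pi\propto e^{-V}\gamma$. The function $V$ is convex, $0\in\partial V(0)$, and $V$ satisfies \eqref{eq:hybrid} with $\omega$ replaced by
\[
\phi(r)=\phi_\eta(r):=\sqrt\eta\,\omega(\sqrt\eta\,r).
\]
Conversely, every such $V$ comes, up to an additive constant, from the instance $f=V(\cdot/\sqrt\eta)$ with $y=x^*=0$. We work with $V$ from now on. Sampling queries for $V$ have stepsize at most $c_0$.

Our bounds are governed by the radii
\begin{equation}\label{eq:radii}
r_0=\sqrt d,\qquad r_{k+1}=\phi(r_k).
\end{equation}
They have a meaning in optimization. The map $x\mapsto y-\eta f'(x)$ sends a point within $\sqrt\eta\,r_k$ of $x^*$ to a point within $\sqrt\eta\,r_{k+1}$ of $x^*$. In the H\"older case,
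\begin{equation}\label{eq:holder}
\phi(r)=\kappa^{(1+\alpha)/2}r^\alpha,\qquad r_k^2=\kappa^{(1+\alpha)s_k}d^{\alpha^k}=(\kappa d^{\theta_k})^{(1+\alpha)s_k}\quad(k\ge1).
\end{equation}

We write $H_\pi(X)$ for the KL divergence of the law of $X$ from $\pi$, and $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$. The letters $c,C$ denote positive universal constants. We use the elementary properties of $\phi$ in Lemma~\ref{lem:phi} without comment.

\section{Algorithms and Complexities for the RGO}\label{sec:upper}

In this section we assume $r_1\le\sqrt d/2$. We show that $R$ rounds give error of order $r_{R+1}$ when $r_R\ge1$, and much smaller error when $r_R$ is small. The algorithm is the Picard iteration of \cite{SL19,ACV24}, with the Gaussian part integrated exactly. Each round then applies $\phi$ to the error, uniformly in time.

\subsection{Picard Rounds}

Let $h\in(0,1]$ and $\rho=e^{-h}$, and let $\xi_0,\dots,\xi_N\sim\gamma$ be independent. The \emph{path with drift} $D=(D_\ell)_{0\le\ell<N}$ is
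\[
X_0=\xi_0,\qquad X_{\ell+1}=\rho X_\ell-(1-\rho)D_\ell+\sqrt{1-\rho^2}\,\xi_{\ell+1}.
\]
With zero drift, every $X_\ell$ has law $\gamma$. Two paths with the same noise satisfy
\begin{equation}\label{eq:average}
X_\ell-X'_\ell=-\sum_{m<\ell}(1-\rho)\rho^{\ell-1-m}(D_m-D'_m),
\end{equation}
where the weights sum to at most one.

\begin{algorithm}[H]
\caption{RGO by Picard Rounds}\label{alg:picard}
\begin{algorithmic}
\STATE 1. Draw $\xi_0,\dots,\xi_N$ and set $G^{-1}=0$.
\STATE 2. For $k=0,\dots,R-1$, form the path $X^k$ with drift $G^{k-1}$, and query $G^k_\ell=V'(X^k_\ell)$ for all $\ell<N$ in one round.
\STATE 3. Form the path $X^R$ with drift $G^{R-1}$ and return $X^R_N$.
\end{algorithmic}
\end{algorithm}

For the analysis, also put $G^R_\ell=V'(X^R_\ell)$ and $\mathcal E=\{\max_{\ell<N}\|X^0_\ell\|\le2\sqrt d\}$.

\begin{lemma}\label{lem:picard}
For $0\le k\le R$ and $\ell<N$, the following statements hold:
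\begin{itemize}
\item[a)] $\|G^k_\ell\|_{L^2}\le\sqrt d$;
\item[b)] $\|G^k_\ell-G^{k-1}_\ell\|_{L^2}\le r_{k+1}$;
\item[c)] on $\mathcal E$, $\|G^k_\ell-G^{k-1}_\ell\|\le2r_{k+1}$.
\end{itemize}
\end{lemma}

\begin{proof}
a) If the bound holds for $G^{k-1}$, then \eqref{eq:average} with $D'=0$ gives $\|X^k_\ell\|_{L^2}\le2\sqrt d$. Since $0\in\partial V(0)$, we get $\|G^k_\ell\|_{L^2}\le\phi(2\sqrt d)\le2r_1\le\sqrt d$.

b) For $k=0$, use $\|G^0_\ell\|\le\phi(\|X^0_\ell\|)$. If the bound holds for $k$, then \eqref{eq:average} gives $\|X^{k+1}_\ell-X^k_\ell\|_{L^2}\le r_{k+1}$. Applying $\phi$ gives the bound for $k+1$.

c) Repeat the last induction pathwise, using $\phi(2r)\le2\phi(r)$.
\end{proof}

The next lemma is the interpolation argument of Vempala and Wibisono \cite{VW19}.

\begin{lemma}\label{lem:KL}
Suppose each $D_\ell$ is a function of $\xi_0,\dots,\xi_\ell$ with $\|D_\ell\|_{L^2}\le\sqrt d$. Then the path with drift $D$ satisfies $H_\pi(X_0)\le d$ and
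\[
H_\pi(X_{\ell+1})\le\rho H_\pi(X_\ell)+\frac{1-\rho}2e_\ell^2,\qquad e_\ell:=\|D_\ell-V'(X_\ell)\|_{L^2}+\phi(5\sqrt{hd}).
\]
\end{lemma}

\begin{proof}
Since $0\le V(x)\le\langle V'(x),x\rangle$, we have $H_\pi(X_0)\le\E V(\xi_0)\le r_1\sqrt d\le d$.

Let $dY_s=-(Y_s+D_\ell)ds+\sqrt2\,dB_s$ with $Y_0=X_\ell$ and an independent Brownian motion. Then $Y_h$ has the law of $X_{\ell+1}$. As $\|X_\ell\|_{L^2}\le2\sqrt d$, for $s\le h$ we have
\[
\|Y_s-X_\ell\|_{L^2}\le3h\sqrt d+\sqrt{2hd}\le5\sqrt{hd}.
\]
Hence $v_s(x)=\E[D_\ell\mid Y_s=x]-V'(x)$ satisfies $\|v_s(Y_s)\|_{L^2}\le e_\ell$. The density $\mu_s$ of $Y_s$ is a Gaussian mixture and solves $\partial_s\mu_s=\operatorname{div}(\mu_s[\nabla\log(\mu_s/\pi)+v_s])$. With $I_s=\E\|\nabla\log(\mu_s/\pi)(Y_s)\|^2$, it follows that
\[
\frac d{ds}H_\pi(Y_s)\le-I_s+e_\ell\sqrt{I_s}\le-\frac{I_s}2+\frac{e_\ell^2}2\le-H_\pi(Y_s)+\frac{e_\ell^2}2 .
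\]
The last step is Lemma~\ref{lem:slc}. Integrate over $[0,h]$.
\end{proof}

\begin{theorem}\label{thm:picard}
Assume $r_1\le\sqrt d/2$ and let $\eps\in(0,1)$. With $h=1/(25d)$ and $N=\lceil25d\log(d/\eps^2)\rceil$ queries per round, Algorithm~\ref{alg:picard} has error at most $\eps+(r_{R+1}+\phi(1))/2$.
\end{theorem}

\begin{proof}
Lemmas \ref{lem:picard} and \ref{lem:KL} give $H_\pi(X^R_N)\le\eps^2+(r_{R+1}+\phi(1))^2/2$. Apply Pinsker's inequality.
\end{proof}

\subsection{A Final Resampling Round}

The last round can instead be used for importance resampling \cite{Rub88}. Let $R\ge1$ and $\eps\in(0,1)$, and choose $h\in(0,1]$ with $\phi(5\sqrt{hd})\le\eps$. This is possible when all $\alpha_i>0$. Put
\[
N_0=\lceil h^{-1}\log(1+r_R^2/\eps^2)\rceil,\quad N=N_0+\lceil h^{-1}\log(d/\eps^2)\rceil,\quad \Gamma=e^{2r_R^2hN_0},\quad M=\lceil\Gamma/\eps\rceil .
\]

\begin{algorithm}[H]
\caption{RGO by Picard Rounds and Resampling}\label{alg:resample}
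\begin{algorithmic}
\STATE 1. Run steps 1 and 2 of Algorithm~\ref{alg:picard} in $M$ independent copies, in parallel.
\STATE 2. In each copy, for $N-N_0\le\ell<N$, set $\Delta_\ell=G^{R-1}_\ell-G^{R-2}_\ell$ and
\[
u_\ell=\sqrt{\tfrac{1-\rho}{1+\rho}}\,\Delta_\ell\,\mathbf 1\{\|\Delta_\ell\|\le2r_R\},\qquad
W=\exp\Big(-\sum_\ell\langle u_\ell,\xi_{\ell+1}\rangle-\frac12\sum_\ell\|u_\ell\|^2\Big).
\]
\STATE 3. Select a copy with probability proportional to $W$ and return its $X^{R-1}_N$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:resample}
Assume $r_1\le\sqrt d/2$ and $\phi(5\sqrt{hd})\le\eps$. Algorithm~\ref{alg:resample} uses $R$ rounds and
\[
Q=RMN\le\frac{CR\log(d/\eps)}{h\eps}\exp\Big(2r_R^2\big[1+\log(1+r_R^2/\eps^2)\big]\Big)
\]
first-order queries. Its error is at most $3\eps+\sqrt Q\,e^{-d/4}$.
\end{theorem}

\begin{proof}
The count follows from the definitions. Let $\mathbb P$ be the law of one copy. Each $u_\ell$ depends only on $\xi_0,\dots,\xi_\ell$, so $\hat{\mathbb P}=W\mathbb P$ is a probability measure. Under $\hat{\mathbb P}$, replacing $\xi_{\ell+1}$ by $\xi_{\ell+1}+u_\ell$ in the last $N_0$ steps gives independent standard Gaussians $\hat\xi$. Since $(1-\rho)/(1+\rho)\le h/2$, we have $\sum\|u_\ell\|^2\le\log\Gamma$, and hence $\E W^2\le\Gamma$.

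By Jensen's inequality, the selected copy has density at least $MW/(W+M-1)\ge W-W^2/M$ with respect to $\mathbb P$. Its law is therefore within $\Gamma/M\le\eps$ of $\hat{\mathbb P}$.

Let $\hat X$ be the path with noise $\hat\xi$ whose drift is $G^{R-2}_\ell$ for $\ell<N-N_0$ and $V'(\hat X_\ell)$ afterwards. By Lemma~\ref{lem:picard}(c), no $\Delta_\ell$ is truncated on $\mathcal E$, so $\hat X=X^{R-1}$ there. By Cauchy--Schwarz,
\[
\hat{\mathbb P}(\mathcal E^c)\le(\Gamma Ne^{-d/2})^{1/2}\le\sqrt Q\,e^{-d/4}.
\]

Under $\hat{\mathbb P}$, the argument of Lemma~\ref{lem:picard}(a), by induction on $\ell$, bounds the drift of $\hat X$ by $\sqrt d$ in $L^2$. Lemma~\ref{lem:KL} thus applies, with $e_\ell\le r_R+\eps$ before the last $N_0$ steps and $e_\ell\le\eps$ during them. It gives
\[
H_\pi(\hat X_N)\le\rho^Nd+\tfrac12\rho^{N_0}(r_R+\eps)^2+\tfrac12\eps^2\le\tfrac52\eps^2 .
\]
By Pinsker's inequality, the law of $\hat X_N$ is within $2\eps$ of $\pi$. Add the three errors.
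\end{proof}

\section{Lower Bound with Proximal and Sampling Queries}\label{sec:lower}

Call a sequence $a_0,\dots,a_{R+1}$ \emph{admissible} if
\begin{equation}\label{eq:adm}
a_0=\sqrt d,\qquad 0<a_{j+1}\le c_0\min\{a_j,\phi(a_j)\}\quad(0\le j\le R).
\end{equation}
This is the lower-bound counterpart of \eqref{eq:radii}. We fix such a sequence with $a_R\ge1$. No constant below depends on $c_0\le1/2$, so we may take $c_0$ as small as needed. Since the sequence decreases geometrically, $R+1\le d$ and $\sum_{j\le R}e^{-ca_j^2}\le Ce^{-ca_R^2}$.

The hard potential is a chain. A displacement of order $a_j$ along a hidden direction $b_j$ switches on a force $a_{j+1}$ along $b_{j+1}$. Chains that reveal one random direction per round come from optimization \cite{Nem94,DG20}, as does the use of flat pieces to hide later directions \cite{WS16}. An ordinary chain does not suffice here, because one proximal query follows it to the end.

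Our remedy is to apply the force to the \emph{positive} coordinates of $x$ and to read the displacement from the \emph{negative} ones. A proximal step will preserve the sign of every coordinate, so it cannot pass the force on. A sample does pass it on, because raising the probability of one half-line lowers that of the other.

\subsection{The Hard Potential}

Fix a smooth nondecreasing $S:\R\to[0,1]$ with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$. For $\beta\in[0,1]$ and $\mu,\nu\in[-1,1]$, consider the density on $\R$
\[
m_{\beta,\mu,\nu}(t)\propto\exp\big(-(1+\beta)t^2/2+\mu S(t)+\nu S(-t)\big).
\]
Note that $S(t)S(-t)=0$. By compactness, there is a universal $\sigma\in(0,1/4]$ such that, under each of these densities,
\begin{equation}\label{eq:sigma}
\mathrm{Var}\,S(t)\ge\sigma,\qquad\Cov(S(t),-S(-t))=\E S(t)\,\E S(-t)\ge\sigma .
\end{equation}

Let $B=(b_{ji})$ be an $(R+1)\times d$ matrix of independent uniform signs, with rows $b_1,\dots,b_{R+1}$. Put $q_0\equiv\sigma a_0$ and, for $j\ge1$,
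\[
p_j(x)=\frac1{\sqrt d}\sum_{i=1}^db_{ji}S(x_i),\qquad q_j(x)=-\frac1{\sqrt d}\sum_{i=1}^db_{ji}S(-x_i).
\]
Let $\psi(t)=\int_0^tS(4s/\sigma-1)\,ds$. This function is convex, vanishes for $t\le\sigma/4$, and has slope one for $t\ge\sigma/2$. Let $\chi(x)=S(3-\|x\|/\sqrt d)$. The links of the chain are
\[
F_j=a_ja_{j+1}\,\chi\,\psi(w_j/a_j),\qquad w_j=q_j-p_{j+1}\qquad(0\le j\le R).
\]
We have $|w_j|\le2\sqrt d$, $\|\nabla w_j\|\le C$, $\|\nabla\chi\|\le C/\sqrt d$ and $\|\nabla^2\chi\|\le C/d$. Also $0\le\psi(t)\le|t|$, and $\nabla^2w_j$ is diagonal. The product rule therefore gives a universal $C_1$ such that $\|\nabla^2w_j\|\le C_1/\sqrt d$ and
\begin{equation}\label{eq:link}
\|\nabla F_j\|\le C_1a_{j+1},\qquad
\Big\|\nabla^2F_j-\frac{a_{j+1}}{a_j}\chi\,\psi''(w_j/a_j)\nabla w_j\nabla w_j^\top\Big\|\le\frac{C_1a_{j+1}}{\sqrt d}.
\end{equation}
Finally, set $\beta=2C_1a_1/\sqrt d$, which is at most one for small $c_0$, and define
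\[
V_0(x)=\beta\int_0^{\|x\|}\min\{s,4\sqrt d\}\,ds,\qquad V_k=V_0+\sum_{j<k}F_j,\qquad V=V_{R+1}.
\]
The truncation $V_k$ depends only on $b_1,\dots,b_k$, and it depends on $b_k$ only through $p_k$.

\begin{lemma}\label{lem:class}
The following statements hold:
\begin{itemize}
\item[a)] every $V_k$ is convex, and $\partial_iV_k(x)=0$ whenever $x_i=0$;
\item[b)] with probability at least $1-2e^{-d}$, $\|\nabla V(u)-\nabla V(v)\|\le\phi(\|u-v\|)$ for all $u,v$.
\end{itemize}
\end{lemma}

\begin{proof}
a) On $\{\|x\|<4\sqrt d\}$ we have $\nabla^2V_0=\beta I$. Since $\sum_ja_{j+1}\le2a_1$, \eqref{eq:link} gives $\nabla^2V_k\succeq0$ there. On $\{\|x\|>3\sqrt d\}$ we have $V_k=V_0$. So $V_k$ is locally convex everywhere, and hence convex. The second claim holds because $V_0$ and $\chi$ are radial and $S'(0)=0$.

b) By Lemma~\ref{lem:prob}(b), $\|B\|\le C\sqrt d$ with the stated probability. For $j\ge1$ we have $\nabla p_j=D_+b_j/\sqrt d$ and $\nabla q_j=D_-b_j/\sqrt d$, where $D_\pm=\operatorname{diag}(S'(\pm x_i))$ does not depend on $j$. Hence
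\begin{equation}\label{eq:frame}
\sum_j\nabla w_j\nabla w_j^\top\preceq CI\quad\text{at every }x.
\end{equation}
Let $t=\|u-v\|>0$. We bound the change of the gradient in three parts.

First, $\nabla V_0$ is $\beta$ times the projection onto a ball of radius $4\sqrt d$. It changes by at most $\beta\min\{t,8\sqrt d\}\le Ca_1\min\{t/a_0,1\}\le Cc_0\phi(t)$.

Second, the links with $a_j\le t$ contribute at most $2C_1\sum_{j:a_j\le t}a_{j+1}\le4C_1c_0\phi(t)$.

Third, the links with $a_j>t$ satisfy $a_{j+1}/a_j\le c_0\phi(a_j)/a_j\le c_0\phi(t)/t$. If there is such a link, then $j=0$ is one of them. By \eqref{eq:link} and \eqref{eq:frame}, the Hessian of their sum has norm at most $Cc_0\phi(t)/t+2C_1a_1/a_0\le Cc_0\phi(t)/t$.

The total change is at most $Cc_0\phi(t)\le\phi(t)$.
\end{proof}

\subsection{A Sample Passes Through the Whole Chain}

Define $\tilde V$ from $V$ by replacing $V_0$ with $\beta\|x\|^2/2$, $\chi$ with $1$, and $\psi$ with the affine function that equals $\psi$ on $[\sigma/2,\infty)$. Put $a_{R+2}=0$. Then $\tilde\pi\propto e^{-\tilde V}\gamma$ is the product of the densities $m_{\beta,\mu_i,\nu_i}$, where
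\[
\mu_i=\frac1{\sqrt d}\sum_{j=1}^{R+1}a_jb_{ji},\qquad\nu_i=\frac1{\sqrt d}\sum_{j=1}^{R+1}a_{j+1}b_{ji}.
\]
These parameters lie in $[-1,1]$ whenever all $b_{ji}\in[-1,1]$. Given $B$, let $\tilde X\sim\tilde\pi$. Probabilities below are taken jointly over $B$ and $\tilde X$.

\begin{proposition}\label{prop:target}
Write $a=a_{R+1}$ and $\pi\propto e^{-V}\gamma$. The following statements hold:
\begin{itemize}
\item[a)] $\E\,\TV(\pi,\tilde\pi)\le Ce^{-ca_R^2}$;
\item[b)] $\mathbb P(p_{R+1}(\tilde X)\ge\sigma a/2)\ge1-e^{-\sigma^2a^2/8}$;
\item[c)] if $a\le1$, then $\E\sin p_{R+1}(\tilde X)\ge\sigma a/8$.
\end{itemize}
\end{proposition}

\begin{proof}
The pairs consisting of the $i$th column of $B$ and $\tilde X_i$ are independent and identically distributed. Fix the other signs, move $b_{ji}$ continuously from $-1$ to $1$, and differentiate the conditional mean of a bounded function $\Theta(\tilde X_i)$. This gives
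\begin{equation}\label{eq:response}
\E[b_{ji}\Theta(\tilde X_i)]=\frac1{\sqrt d}\,\overline{\Cov}\big(\Theta(t),\,a_jS(t)+a_{j+1}S(-t)\big),
\end{equation}
where $\overline{\Cov}$ is an average of covariances under densities $m_{\beta,\mu,\nu}$.

a) The variances of $S(\pm t)$ are at most $1/4$. By \eqref{eq:sigma} and \eqref{eq:response}, for $0\le j\le R$,
\[
\E q_j(\tilde X)\ge\sigma a_j-a_{j+1}/4,\qquad\E p_{j+1}(\tilde X)\le a_{j+1}/4 .
\]
Thus $\E w_j(\tilde X)\ge3\sigma a_j/4$ if $c_0\le\sigma/2$. Lemma~\ref{lem:prob}(a) gives $\mathbb P(w_j(\tilde X)<\sigma a_j/2)\le e^{-\sigma^2a_j^2/32}$.

Let $K=\{\|x\|\le2\sqrt d\}$ and $A=K\cap\{w_j\ge\sigma a_j/2\text{ for all }j\}$. By the choice of $\beta$, the function $\tilde V$ is convex, and $\nabla\tilde V(0)=\nabla V(0)=0$. By Lemma~\ref{lem:slc}, both $\pi$ and $\tilde\pi$ give $K^c$ mass at most $e^{-d/2}$. Hence $\E\tilde\pi(A^c)\le Ce^{-ca_R^2}$.

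Since $\psi$ is convex, $V\ge\tilde V$ on $K$, with equality on $A$. The normalizing constants therefore satisfy $Z\pi(K)\le\tilde Z$, and on $A$ we have $\pi/\tilde\pi=\tilde Z/Z\ge\pi(K)$. So $\TV(\pi,\tilde\pi)\le1-\pi(K)\tilde\pi(A)$, which proves (a).

b) By \eqref{eq:sigma} and \eqref{eq:response}, $\E p_{R+1}(\tilde X)\ge\sigma a$. Apply Lemma~\ref{lem:prob}(a).

c) We have $\E\sin p_{R+1}(\tilde X)=\operatorname{Im}\zeta^d$, where $\zeta=\E\exp(\mathrm i\,b_{R+1,1}S(\tilde X_1)/\sqrt d)$. Since $\operatorname{Re}\zeta\ge1-1/(2d)$, we get $|\zeta|^d\ge1/2$. On $[0,1]$, the slope of $s\mapsto\sin(s/\sqrt d)$ lies between $1/(2\sqrt d)$ and $1/\sqrt d$. So \eqref{eq:response} gives $\sigma a/(2d)\le\operatorname{Im}\zeta\le a/(4d)$. As $\operatorname{Im}\zeta\le\arg\zeta\le2\operatorname{Im}\zeta$, we obtain $d\arg\zeta\in[\sigma a/2,1/2]$. Therefore $\operatorname{Im}\zeta^d\ge\frac12\sin(\sigma a/2)\ge\sigma a/8$.
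\end{proof}

\subsection{A Round Reveals One Link}

Fix an $(R,Q)$-algorithm, and enforce its limits $R$ and $Q$ on all inputs. In the \emph{real run}, all queries are answered using $V$. In the \emph{truncated run}, those of round $k$ are answered using $V_k$. Call $x$ \emph{$k$-quiet} if $w_j(x)<\sigma a_j/4$ for all $k\le j\le R$. Then $V\ge V_k$ everywhere, with equality on the open set of $k$-quiet points.

\begin{proposition}\label{prop:runs}
The output of the truncated run is independent of $b_{R+1}$. The two runs can be coupled, with the same $B$, so that they agree with probability at least $1-CQe^{-ca_R^2}$.
\end{proposition}

\begin{proof}
The input $y=x^*=0$ does not depend on $B$. In the truncated run, condition on $b_1,\dots,b_{k-1}$, on the algorithm's randomness, and on the answers before round $k$. The queries of round $k$ are then fixed, and $b_k,\dots,b_{R+1}$ are still independent and uniform. For $k=R+1$ this gives the first claim.

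Let $k\le R$, and let $x$ be the point of one query in round $k$. We show that $x$ is $k$-quiet except with conditional probability $Ce^{-ca_R^2}$. Since $x$ is independent of $b_{k+1},\dots,b_{R+1}$, Lemma~\ref{lem:prob}(a) bounds the probability of each of the events
\[
\{-p_{j+1}(x)\ge\sigma a_j/8\}\quad(k\le j\le R),\qquad\{q_j(x)\ge\sigma a_j/8\}\quad(k<j\le R)
\]
by $e^{-ca_j^2}$. It remains to prove
\begin{equation}\label{eq:gate}
\mathbb P(q_k(x)\ge\sigma a_k/8)\le e^{-ca_k^2}.
\end{equation}

\emph{First-order query.} The point $x$ is fixed, so Lemma~\ref{lem:prob}(a) applies directly.

\emph{Proximal query.} Here $z_i=x_i+\lambda\partial_iV_k(x)$. By Lemma~\ref{lem:class}(a), $x_i\partial_iV_k(x)\ge0$. Hence each nonzero $x_i$ has the sign of $z_i$. Let $J=\{i:z_i>0\}$. Whatever $b_k$ is, $x$ is the unique minimizer of $V_k+\|\cdot-z\|^2/(2\lambda)$ over the orthant
\[
\{x:\ x_i\ge0\text{ for }i\in J,\ \ x_i\le0\text{ for }i\notin J\}.
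\]
On this orthant, $p_k$ and hence $V_k$ do not involve the signs $(b_{ki})_{i\notin J}$. So $x$ is independent of these signs. But $q_k(x)=-d^{-1/2}\sum_{i\notin J}b_{ki}S(-x_i)$, and \eqref{eq:gate} follows from Lemma~\ref{lem:prob}(a).

\emph{Sampling query.} Let $x'$ answer the same query for $V_{k-1}$. Its law does not depend on $b_k$. Since $\|\nabla(V_k-V_{k-1})\|\le C_1a_k$, Lemma~\ref{lem:couple} gives, for each $b_k$, a coupling with $\|x-x'\|\le c_0C_1a_k$. The function $q_k$ is $C$-Lipschitz, so $q_k(x)\le q_k(x')+\sigma a_k/16$ for small $c_0$. Lemma~\ref{lem:prob}(a) applied to $q_k(x')$ proves \eqref{eq:gate}.

Summing over the queries, all points of the truncated run are quiet for their round except with probability $CQe^{-ca_R^2}$. At a quiet point, $V$ and $V_k$ have the same value and gradient. A quiet proximal point of $V_k$ thus satisfies the optimality condition for $V$. For a sampling query, $V\ge V_k$ makes the real normalizing constant no larger than the truncated one. The real density is then at least the truncated density on the quiet set. In all three cases, the real answer can be coupled to equal the truncated answer whenever the latter is quiet. Doing so query by query proves the second claim.
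\end{proof}

\begin{theorem}\label{thm:lower}
There are universal constants $c_0,c,C>0$ such that, for every admissible sequence \eqref{eq:adm}, every $(R,Q)$-algorithm has error at least
\[
\max\Big\{1-2e^{-ca_{R+1}^2},\ c\min\{a_{R+1},1\}\Big\}-CQe^{-ca_R^2}.
\]
\end{theorem}

\begin{proof}
If $a_R<1$, the bound is trivial for large $C$. Otherwise let $\eps$ be the error and $X$ the output of the truncated run. By Lemma~\ref{lem:class}, $V$ is a valid instance with probability at least $1-2e^{-d}$. Propositions \ref{prop:target}(a) and \ref{prop:runs} then show that, for every measurable $T:\R\to[0,1]$,
\[
\E T(p_{R+1}(\tilde X))-\E T(p_{R+1}(X))\le\eps+CQe^{-ca_R^2}.
\]
Since $X$ is independent of $b_{R+1}$, the variable $p_{R+1}(X)$ is symmetric and obeys Lemma~\ref{lem:prob}(a). The indicator $T$ of $[\sigma a_{R+1}/2,\infty)$ and Proposition~\ref{prop:target}(b) give the first term of the maximum.

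For the second term, replace $a_{R+1}$ by $\min\{a_{R+1},1\}$, which keeps the sequence admissible. Then take $T=(1+\sin)/2$ and use Proposition~\ref{prop:target}(c).
\end{proof}

\section{Optimal Rounds and Stepsizes}

We now combine Sections \ref{sec:upper} and \ref{sec:lower}. In each theorem below, the algorithm uses only first-order queries, and the lower bound allows all three kinds.

\subsection{H\"older Smooth Potentials at a Dimension-free Stepsize}

\begin{theorem}\label{thm:free}
Consider the H\"older smooth case with fixed $\alpha\in(0,1)$, $\kappa>0$, $\eps\in(0,1)$ and $\delta>0$. For $d^2\le Q\le e^{\sqrt d}$, put
\[
\bar R=\frac{\log\log d-\log\log\log Q}{\log(1/\alpha)} .
\]
For all sufficiently large $d$, the following statements hold:
\begin{itemize}
\item[a)] if $R\ge\bar R+\delta$, some $(R,Q)$-algorithm has error at most $\eps$;
\item[b)] if $R\le\bar R-\delta$, every $(R,Q)$-algorithm has error at least $1-\eps$.
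\end{itemize}
Consequently, the least number of rounds for any fixed error in $(0,1)$ is $\lceil\bar R+o(1)\rceil$.
\end{theorem}

\begin{proof}
The definition of $\bar R$ gives $d^{\alpha^k}=(\log Q)^{\alpha^{k-\bar R}}$.

a) We may take $R=\lceil\bar R+\delta\rceil$. By \eqref{eq:holder}, $r_1\le\sqrt d/2$ for large $d$, and $r_R^2=O((\log Q)^{\alpha^\delta})$. Apply Theorem~\ref{thm:resample} with accuracy $\eps/4$ and $h\asymp1/d$. Since $\alpha^\delta<1$, it uses $d^{1+o(1)}Q^{o(1)}\le Q$ queries. Its error is at most $3\eps/4+o(1)$.

b) Let $c_1=c_0\min\{1,\kappa^{(1+\alpha)/2}\}$, $a_0=\sqrt d$ and $a_{j+1}=c_1a_j^\alpha$. For $j\le R$,
\[
a_j^2\ge c_1^{2/(1-\alpha)}d^{\alpha^j}\ge c_1^{2/(1-\alpha)}(\log Q)^{\alpha^{-\delta}}.
\]
In particular $a_j\ge1$ for large $d$, so the sequence is admissible. Moreover $a_R^2/\log Q\to\infty$ and $a_{R+1}\to\infty$. The bound of Theorem~\ref{thm:lower} tends to one.
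\end{proof}

For $\alpha=1$, fixed $\kappa$ and polynomial $Q$, the same sequence is $a_j=c_1^j\sqrt d$. It shows that $\Omega(\log d)$ rounds are needed for smooth potentials, also with proximal and sampling queries.

{\bf Discussion on exact implementations.}
Exact samplers usually have a random running time. Stop such a sampler when it would exceed $R\le\bar R-\delta$ rounds or $Q$ queries. The error of the stopped algorithm is at most the probability of stopping it. By part (b), there is an instance on which this probability is $1-o(1)$. So no exact RGO at a dimension-free stepsize has a bounded expected number of proximal and first-order queries.

{\bf Discussion on the ASF.}
For $\kappa=1$ and $R=\lceil\log_{1/\alpha}\log d\rceil$ we have $r_R^2\le e$. For large $d$, Theorem~\ref{thm:resample} then reaches any inverse-polynomial error with polynomially many queries. After $k$ exact ASF iterations, the KL divergence from the target $\propto e^{-f}$ is at most $W_2^2/(k\eta)$, where $W_2$ is the initial Wasserstein distance \cite[Theorem 2]{CCSW22}. Hence $k=\lceil L_\alpha^{2/(1+\alpha)}W_2^2/\eps^2\rceil$ iterations, each with one proximal map and $R$ rounds, give total variation error $\eps$ whenever $k$ and $1/\eps$ are polynomial in $d$. Counted in rounds, the factor $d$ in \cite[Theorem 5.5]{LC24} becomes $\log\log d$.

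\subsection{Hybrid Potentials and a Prescribed Number of Rounds}

The radius $r_{R+1}$ increases continuously from $0$ to $\infty$ with $\eta$. Let $\eta^*$ be the stepsize at which $r_{R+1}=1$. Write $\phi^*$ and $r_k^*$ for the modulus and the radii at $\eta^*$.

\begin{theorem}\label{thm:hybrid}
For each $\eps\in(0,1)$ there is a constant $C_\eps$, depending only on $\eps$, such that for all $\omega$, $d$ and $R$:
\begin{itemize}
\item[a)] if $\eta\le\eps^2\eta^*/4$, then $R$ rounds of $O(d\log(d/\eps))$ queries give error at most $\eps$;
\item[b)] if $\eta\ge C_\eps\eta^*$, every $(R,Q)$-algorithm with error at most $\eps$ has $\log(2Q)\ge(r_R^*)^2/C_\eps$.
\end{itemize}
\end{theorem}

\begin{proof}
The sequence $r^*_k$ is monotone because $\phi^*$ is. It goes from $\sqrt d$ to $1$, so it is nonincreasing. In particular $\phi^*(1)\le\phi^*(r^*_R)=1$.

a) Here $\phi\le(\eps/2)\phi^*$. Thus $r_1\le\sqrt d/2$, and both $r_{R+1}$ and $\phi(1)$ are at most $\eps/2$. Apply Theorem~\ref{thm:picard} with accuracy $\eps/2$.

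b) Choose $a\ge1$ with $2e^{-ca^2}\le(1-\eps)/3$, and suppose $\log(2Q)<(r^*_R)^2/C_\eps$. For large $C_\eps$,
\[
r^*_R\ge a/c_0,\qquad\phi\ge(a/c_0)\phi^*,\qquad CQe^{-c(r^*_R)^2}\le(1-\eps)/3 .
\]
Take $a_j=r^*_j$ for $j\le R$ and $a_{R+1}=a$. Then $a_{j+1}\le a\phi^*(a_j)\le c_0\phi(a_j)$. Since $\phi^*(r)/r$ is nonincreasing, also $a_{j+1}/a_j\le a/r^*_R\le c_0$. So the sequence is admissible. Theorem~\ref{thm:lower} gives error at least $1-\frac23(1-\eps)>\eps$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:fixed}
Consider the H\"older smooth case with fixed $\alpha\in(0,1]$ and $R\ge1$.
\begin{itemize}
\item[a)] Fix $\eps\in(0,1)$. If $\kappa\le\eps^2d^{-\theta_{R+1}}/4$, then error $\eps$ is attainable in $R$ rounds with $O(d\log d)$ queries. If $\kappa\ge C_\eps d^{-\theta_{R+1}}$, attaining it in $R$ rounds requires $\exp(\Omega(d^{\alpha^R/s_{R+1}}))$ queries.
\item[b)] Fix $p\ge1$ and let $d$ be large. If $\kappa\le d^{-\theta_R}$, then error $d^{-p}$ is attainable in $R$ rounds with polynomially many queries. If $\kappa\ge Cp\,d^{-\theta_R}\log d$, every $(R,d^p)$-algorithm has error greater than $1/d$.
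\end{itemize}
\end{theorem}

\begin{proof}
a) By \eqref{eq:holder}, $\eta^*$ corresponds to $\kappa=d^{-\theta_{R+1}}$, and $(r^*_R)^2=d^{\alpha^R/s_{R+1}}$. Apply Theorem~\ref{thm:hybrid}.

b) If $\kappa\le d^{-\theta_R}$, then $r_R\le1$, and $r_1\le\sqrt d/2$ for large $d$. Apply Theorem~\ref{thm:resample} with $\eps=d^{-p}/4$ and $h=\eps^{2/\alpha}/(25d)$.

For the lower bound, let $a_j$ be the radii \eqref{eq:holder} at $\kappa'=C'p\,d^{-\theta_R}\log d$, where $C'$ is a large universal constant. Since $\kappa'\to0$, they decrease, and $a_R^2\ge C'p\log d\ge1$. For $j\le R$ and large $d$, it follows that $a_{j+1}/a_j\le(\kappa')^{(1+\alpha)/2}\le c_0$. So the sequence is admissible whenever $\kappa\ge\kappa'/c_0^2$. Also $a_{R+1}\ge(\kappa')^{(1+\alpha)/2}\ge d^{-1/2}$. Theorem~\ref{thm:lower} gives error at least $cd^{-1/2}-Cd^{p-cC'p}>1/d$.
\end{proof}

For $R=1$, part (b) shows that the stepsize of \cite{FYC23,CCDR26} is optimal up to logarithms among all one-round methods with polynomially many queries and error at most $1/d$.

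\section{Conclusions}

For convex H\"older smooth potentials with $\alpha>0$, a bounded number of rounds of polynomially many queries cannot implement the RGO at a dimension-free stepsize. Each further round lowers the exponent of $d$ by an explicit amount, and for $\alpha<1$ about $\log_{1/\alpha}\log d$ rounds remove it. Once the proximal point is known, further proximal maps and RGO calls at stepsizes up to $c_0\eta$ do not move these thresholds.

Two questions remain open. We do not know whether an exact RGO can attain the same number of rounds in expectation. We also do not determine the round complexity when $\kappa$ grows with $d$, where acceleration should matter.

\begin{thebibliography}{99}\small
\bibitem{ACV24} N. Anari, S. Chewi, and T.-D. Vuong. Fast parallel sampling under isoperimetry. COLT, 2024.
\bibitem{BGL14} D. Bakry, I. Gentil, and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
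\bibitem{CCDR26} F. Chen, S. Chewi, C. Daskalakis, and A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.
\bibitem{CCSW22} Y. Chen, S. Chewi, A. Salim, and A. Wibisono. Improved analysis for a proximal algorithm for sampling. COLT, 2022.
\bibitem{DG20} J. Diakonikolas and C. Guzm\'an. Lower bounds for parallel and randomized convex optimization. \emph{J. Mach. Learn. Res.}, 21, 2020.
\bibitem{Dog26} E. Dogariu. Sharp lower bounds for parallel log-concave sampling. arXiv:2611.15849, 2026.
\bibitem{FYC23} J. Fan, B. Yuan, and Y. Chen. Improved dimension dependence of a proximal algorithm for sampling. COLT, 2023.
\bibitem{GLL22} S. Gopi, Y. T. Lee, and D. Liu. Private convex optimization via exponential mechanism. COLT, 2022.
\bibitem{Guo26} W. Guo, B. Yuan, Y. He, J. Liang, M. Tao, and Y. Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442, 2026.
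\bibitem{LST21} Y. T. Lee, R. Shen, and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. COLT, 2021.
\bibitem{LC24} J. Liang and Y. Chen. Proximal oracles for optimization and sampling. arXiv:2404.02239, 2024 (revised 2025).
\bibitem{Nem94} A. Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{J. Complexity}, 10, 1994.
\bibitem{OAI26} OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.
\bibitem{Rub88} D. B. Rubin. Using the SIR algorithm to simulate posterior distributions. \emph{Bayesian Statistics 3}, 1988.
\bibitem{SL19} R. Shen and Y. T. Lee. The randomized midpoint method for log-concave sampling. NeurIPS, 2019.
\bibitem{VW19} S. Vempala and A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. NeurIPS, 2019.
\bibitem{VN26} R. Vence-Nogueira. The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381, 2026.
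\bibitem{Ver18} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{WS16} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
\bibitem{ZS26} H. Zhou and T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.
\bibitem{ZWS25} H. Zhou, B. Wang, and M. Sugiyama. The adaptive complexity of parallelized log-concave sampling. ICLR, 2025.
\end{thebibliography}

\appendix
\section{Technical results}

\begin{lemma}\label{lem:phi}
The function $\phi$ is nondecreasing and $\phi(r)/r$ is nonincreasing. Every random vector $Y$ satisfies $\|\phi(\|Y\|)\|_{L^2}\le\phi(\|Y\|_{L^2})$. For $t\ge1$, $\phi_{t\eta}\ge\sqrt t\,\phi_\eta$.
\end{lemma}

\begin{proof}
The first and last claims hold term by term. The function $\phi(\sqrt u)^2$ is a positive combination of the concave powers $u^{(\alpha_i+\alpha_j)/2}$, so the middle claim is Jensen's inequality.
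\end{proof}

\begin{lemma}\label{lem:slc}
Let $V$ be convex with $0\in\partial V(0)$, and let $\pi\propto e^{-V}\gamma$. If $X$ has density $\mu$, then $2H_\pi(X)\le\E\|\nabla\log(\mu/\pi)(X)\|^2$. Moreover $\pi(\|x\|>2\sqrt d)\le e^{-d/2}$.
\end{lemma}

\begin{proof}
The first claim is the log-Sobolev inequality for $1$-strongly log-concave measures. It implies that a $1$-Lipschitz function exceeds its mean by $s$ with probability at most $e^{-s^2/2}$; see \cite[Chapter 5]{BGL14}. Integration by parts gives $\E_\pi\|x\|^2\le\E_\pi\langle x,x+V'(x)\rangle=d$. Take $s=\sqrt d$.
\end{proof}

The next lemma records Hoeffding's inequality and a case of \cite[Theorem 4.4.5]{Ver18}.

\begin{lemma}\label{lem:prob}
a) If $Y_1,\dots,Y_d\in[-1,1]$ are independent and $s\ge0$, then $\mathbb P\big(d^{-1/2}\sum_i(Y_i-\E Y_i)\ge s\big)\le e^{-s^2/2}$.

b) A matrix $B$ of independent uniform signs with $d$ columns and at most $d$ rows satisfies $\|B\|\le C\sqrt d$ with probability at least $1-2e^{-d}$.
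\end{lemma}

\begin{lemma}\label{lem:couple}
Let $U$ and $U'$ be $(1/\lambda)$-strongly convex with Lipschitz gradients, and suppose $\|\nabla U-\nabla U'\|\le G$ everywhere. Then the laws proportional to $e^{-U}$ and $e^{-U'}$ have a coupling with $\|x-x'\|\le\lambda G$ almost surely.
\end{lemma}

\begin{proof}
Run the two Langevin diffusions from the same point with the same Brownian motion. Their difference $\Delta_t$ satisfies $\frac12\frac d{dt}\|\Delta_t\|^2\le-\|\Delta_t\|^2/\lambda+G\|\Delta_t\|$. Hence $\|\Delta_t\|\le\lambda G$ for all $t$. Both marginals converge to their stationary laws, and any weak limit point of the joint law is the required coupling.
\end{proof}

\end{document}
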